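\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{problem}[proposition]{Problem}
\DeclareMathOperator{\gn}{gn}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\ex}{ex}

\begin{document}

\title{Graph Guessing Games and the Euler Genus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic guessing number of an undirected graph lies between the fractional clique cover bound and the bound given by Shannon's information inequalities. Baber, Christofides, Dang, Riis and Vaughan found graphs on ten vertices showing that neither bound is always attained. Their graphs embed in the projective plane, and we determine, up to a constant factor, how far such examples can be improved on every surface.

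Our main result is that for a graph embedded in a surface of Euler genus $g$ the two bounds differ by at most $2g$, however many vertices the graph has. Each of the two bounds can miss the guessing number by a constant multiple of $g$, so the order of this estimate is best possible.

The estimate survives when every player also sees all earlier players in a suitable ordering. For $g=0$ this proves the Superman conjecture for planar graphs.
\end{abstract}

\section{Introduction}

Three players each roll an $s$-sided die. Each sees the other two dice, and all must name their own result at the same moment. By acting as though the three results sum to zero modulo $s$, they win with probability $1/s$ instead of $1/s^3$. Riis \cite{Riis} introduced such games on an arbitrary digraph, which specifies who sees whom, in order to study network coding. The advantage of the best strategy over blind guessing is measured by the asymptotic guessing number $\gn$. For an undirected graph $G$ on $n$ vertices, $\gn(G)$ is also the storage capacity of $G$, and $n-\gn(G)$ is its optimal index coding rate \cite{MMV}.

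Christofides and Markstr\"om \cite{CM} played the sum strategy on a fractional cover of $G$ by cliques. They obtained $\gn(G)\geq n-\kappa_f(G)$, where $\kappa_f$ is the fractional clique cover number, and conjectured equality. Baber, Christofides, Dang, Riis and Vaughan \cite{BCDRV} refuted this with a graph $R$ on ten vertices. They also showed that a subgraph $R^-$ has guessing number smaller than its Shannon bound $\Sh(R^-)$, and the upper bound on $\gn(R^-)$ has since been lowered further \cite{Gurpinar}. In general the clique cover bound can be far from the truth. Triangle-free counterexamples were given in \cite{CDR}, and there are triangle-free graphs with $\gn(G)=(1-o(1))n$ \cite{BSY,HX}, although their clique cover bound is at most $n/2$.

The starting point of this paper is that $R$ triangulates the projective plane. It beats the clique cover bound by $1/12$, using one crosscap. Could a large graph on the same surface gain an arbitrarily large amount? We show that it cannot. If $G$ embeds in a surface of Euler genus $g$, then
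\begin{equation}\label{Eq:Main}
n-\kappa_f(G)\ \leq\ \gn(G)\ \leq\ \Sh(G)\ \leq\ n-\kappa_f(G)+2g.
\end{equation}
On every surface the first gap can be as large as $g/24$, and on non-orientable surfaces it can be as large as $2\lfloor g/6\rfloor$. The second gap can also be linear in $g$. Thus, up to a constant factor, nothing does better on a given surface than disjoint copies of the examples in \cite{BCDRV}.

The closest earlier results that we know of are multiplicative. Mazumdar, McGregor and Vorotnikova \cite{MMV} proved that on planar graphs the clique cover bound gives the guessing number within a factor $3/2$ and the index coding rate within a factor $2$. Agarwal, Flodin and Mazumdar \cite{AFM} extended this approach using bounds on the chromatic number. These estimates allow an error proportional to $n$. Exact results are known for special families, such as perfect graphs and odd cycles \cite{CM}, and for scalar linear index codes on outerplanar graphs \cite{BL}. The case $g=0$ of \eqref{Eq:Main} is exact too. The general case does not follow from it by deleting vertices until the graph is planar, since a toroidal grid already needs about $\sqrt n$ deletions.

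Our proof deletes at most $4g$ vertices and reveals the values of the others one at a time, along a front which sweeps across the surface. The shape of the sweep comes from graph drawing. It adapts the canonical orderings of Kant and He \cite{KH} for $4$-connected plane triangulations, and the idea of continuing such an ordering in higher genus by cutting along chords appears in the work of Castelli Aleardi, Fusy and Lewiner \cite{CFL}. We need extra properties of the ordering, and we prove everything that we use about it.

Section \ref{Sec:Def} fixes the notation, and Section \ref{Sec:Lower} describes the examples. In Section \ref{Sec:Order} we give a combinatorial condition on an ordering which implies an entropy inequality. Section \ref{Sec:Sweep} constructs such orderings on surfaces. The main results are deduced in Section \ref{Sec:Main}, and Section \ref{Sec:Open} lists some open problems.

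\section{Definitions}\label{Sec:Def}

Graphs are finite, simple and undirected, and $N(v)$ is the neighbourhood of $v$. We regard a graph as a digraph by directing each edge both ways.

In the guessing game on a digraph $D$, every vertex receives a value from a set of size $s$ and guesses it from the values on its in-neighbourhood $\Gamma^-(v)$. Let $\gn(D,s)$ be the logarithm to base $s$ of the largest number of value tuples on which a single strategy makes every guess correct. As $s\to\infty$ this converges to its supremum $\gn(D)$ \cite[Section 3]{BCDRV}.

A \emph{polymatroid} on a set $V$ is a monotone submodular function $h$ on the subsets of $V$ with $h(\emptyset)=0$. We write
\[
h(A\mid C)=h(A\cup C)-h(C),\qquad I(A;B\mid C)=h(A\mid C)-h(A\mid B\cup C).
\]
Both quantities are non-negative, and $I(A;B\mid C)$ is symmetric and increasing in $A$ and $B$. The \emph{Shannon bound} $\Sh(D)$ is the maximum of $h(V(D))$ over polymatroids with $h(v)\leq1$ and $h(v\mid\Gamma^-(v))=0$ for all $v$. It satisfies $\gn(D)\leq\Sh(D)$ \cite[Section 5]{BCDRV}. Neither quantity decreases when directed edges are added.

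The \emph{fractional clique cover number} $\kappa_f(G)$ is the least total weight that can be placed on the cliques of $G$ so that every vertex is covered with weight at least $1$. A \emph{weighting} of $G$ is a function $y:V(G)\to[0,1]$ such that $y(Q)=\sum_{v\in Q}y_v\leq1$ for every clique $Q$. By linear programming duality, $\kappa_f(G)$ is the maximum of $y(V(G))$ over all weightings. The \emph{excess} of $G$ is
\[
\ex(G)=\gn(G)-\bigl(|V(G)|-\kappa_f(G)\bigr),
\]
which is non-negative by \cite{CM}.

Surfaces are compact and connected, and have no boundary unless we say so. The \emph{Euler genus} of $\Sigma$ is $2-\chi(\Sigma)$. It is additive under connected sums. A \emph{triangle} is a cycle of length three. A \emph{triangulation} is an embedded graph with at least four vertices in which every face is a disc bounded by a triangle, and we identify a face with that triangle. The faces at a vertex arrange its neighbours in a cycle, called its \emph{link}.

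\section{Lower bounds using small graphs}\label{Sec:Lower}

The graph $R$ has vertices $1,\ldots,10$. Vertex $1$ is joined to the hexagon $2,3,4,5,6,7$. Vertices $8$, $9$ and $10$ form a triangle and are joined to $\{3,4,6,7\}$, $\{2,3,5,6\}$ and $\{2,4,5,7\}$ respectively. Deleting the edge between $9$ and $10$ gives $R^-$. We use the following values from \cite[Section 6]{BCDRV}, the last two of which were verified there by exact computation:
\[
\kappa_f(R)=\tfrac{10}{3},\qquad \gn(R)=\tfrac{27}{4},\qquad \Sh(R^-)=\tfrac{114}{17},\qquad \gn(R^-)\leq\tfrac{1212}{181}.
\]
In particular $\ex(R)=1/12$ and $\Sh(R^-)-\gn(R^-)\geq 30/3077$.

\begin{lemma}\label{Lem:R}
The graph $R$ embeds in the projective plane and in the torus.
\end{lemma}

\begin{proof}
Draw the wheel with centre $1$. On its rim edges $23,34,45,56,67,72$ erect triangles whose tips are labelled $9,8,10,9,8,10$, and join consecutive tips. This triangulates a disc with the six tips on its boundary. Identifying antipodal boundary points gives a triangulation of the projective plane by $R$.

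For the torus, keep only three consecutive boundary edges, and place the disc around the origin of $\mathbb R^2/\mathbb Z^2$. The closed geodesics through the origin in directions $(1,0)$, $(1,1)$ and $(0,1)$ meet nowhere else. They supply three disjoint arcs outside the disc which join opposite tips. Contracting these arcs gives $R$.
\end{proof}

A better ratio of excess to genus comes from the Clebsch graph. Its guessing number was bounded from below by Cameron, Dang and Riis \cite{CDR}, and we include the short calculation.

\begin{lemma}\label{Lem:Clebsch}
The Clebsch graph has excess at least $2$ and embeds in the non-orientable surface of Euler genus $6$.
\end{lemma}

\begin{proof}
This is the Cayley graph of $\mathbb F_2^4$ whose generators are a basis $a_1,\ldots,a_4$ and its sum $a_5$. It is triangle-free and has a perfect matching, so $\kappa_f=8$.

Let each player guess the sum modulo $2$ of the values it sees. Identify the group algebra with $\mathbb F_2[t_1,\ldots,t_4]/(t_1^2,\ldots,t_4^2)$. The winning tuples form the kernel of multiplication by
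\[
f=1+\sum_i(1+t_i)+\prod_i(1+t_i),
\]
which has no term of degree less than two. The image lies in the span of $f$ and the five monomials of degree at least three. Hence the kernel has dimension at least $10$, and the excess is at least $10-8$.

Take as faces the $4$-cycles formed by the cosets of $\langle a_i,a_{i+1}\rangle$, with indices modulo $5$. Every edge lies in two faces, and the five faces at a vertex close up in a single cycle. We obtain a surface with $\chi=16-40+20=-4$. The local orientation given by the cyclic order $a_1,\ldots,a_5$ is reversed along every edge. As the graph has a $5$-cycle, the surface is non-orientable.
\end{proof}

\section{Upper bounds using orderings}\label{Sec:Order}

Throughout this section we fix a graph $G$, a weighting $y$, an ordering $<$ of $V=V(G)$ and a polymatroid $h$ on $V$. Let $L(w)=\{x:x<w\}$ and $N^+(w)=N(w)\setminus L(w)$. We write $I_w(A;B)=I(A;B\mid L(w))$ and put
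\[
c(w,u)=I_w(w;u)\quad(w<u),\qquad
\tau_w=\sum_{u\in N^+(w)}h(u\mid L(w))-h(N^+(w)\mid L(w)).
\]
By submodularity $\tau_w\geq0$, and $\tau_w\geq I_w(b;b')$ for any distinct $b,b'\in N^+(w)$. Our aim is to show that for suitable orderings the quantity
\[
\Phi=\sum_v y_v\,I\bigl(v;L(v)\cup N(v)\bigr)-\Bigl(\sum_v h(v)-h(V)\Bigr)
\]
is at most zero. We begin by splitting it into one term for each vertex.

\begin{lemma}\label{Lem:Identity}
We have $\Phi=\sum_w\Phi_w$, where
\[
\Phi_w=\sum_{u>w}\Bigl(y_u-1+\sum_{\substack{x\leq w\\ x\in N(u)}}y_x\Bigr)c(w,u)
-\sum_{\substack{x<w\\ x\notin N(w)}}y_x\,I_w(w;N^+(x))-y_w\tau_w .
\]
\end{lemma}

\begin{proof}
The chain rule gives $I(u;L(u))=\sum_{w<u}c(w,u)$, and hence
\[
\sum_v h(v)-h(V)=\sum_{w<u}c(w,u).
\]
Fix $x$ and let $E=N^+(x)$. Then
\[
I\bigl(x;L(x)\cup N(x)\bigr)=\sum_{w<x}c(w,x)+h(E\mid L(x))-h(E\mid L(x)\cup\{x\}).
\]
Telescoping the last two terms, we get
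\begin{align*}
h(E\mid L(x))&=\sum_{u\in E}h(u\mid L(u))+\sum_{u\in E}\ \sum_{x\leq w<u}c(w,u)-\tau_x,\\
h(E\mid L(x)\cup\{x\})&=\sum_{w>x}I_w(w;E)=\sum_{u\in E}h(u\mid L(u))+\sum_{w>x,\ w\notin E}I_w(w;E).
\end{align*}
Substitute these expressions, multiply by $y_x$, sum over $x$, and collect the terms belonging to each $w$.
\end{proof}

An earlier vertex $x$ which is not adjacent to $w$ contributes a negative term to $\Phi_w$. This term can cancel the contribution of $y_x$ to the coefficient of one later neighbour of $x$. Accordingly, an \emph{assignment at $w$} sends some of the vertices $x<w$ with $x\notin N(w)$ each to one neighbour of $x$ which is later than $w$. The \emph{load} of a vertex $u>w$ is
\[
\lambda(u)=y_u+y\bigl(\{x\leq w: x\in N(u),\ x\text{ is not assigned to }u\}\bigr).
\]
We distinguish three kinds of vertex.
\begin{enumerate}[(i)]
\item We call $w$ \emph{safe} if some assignment at $w$ makes every load at most $1$.
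\item Let $m<w$ be non-adjacent to $w$, and let $b,b'>w$ be distinct common neighbours of $m$ and $w$. We say that $w$ is \emph{pinched by $(m,b,b')$} if some assignment at $w$ leaves $m$ unassigned, gives $b$ and $b'$ load at most $1+\min(y_m,y_w)$, and makes all other loads at most $1$.
\item We call $b$ \emph{closing} if its immediate predecessor $w$ is pinched by a triple $(m,b,b')$ with $b'\in N(b)$, and some assignment at $b$ gives $b'$ load at most $1+\min(y_m,y_w)$ and makes all other loads at most $1$.
\end{enumerate}
A vertex \emph{passes} if it is of one of these kinds. The ordering is \emph{good} if every vertex passes.

\begin{lemma}\label{Lem:Good}
If the ordering is good then $\Phi\leq0$.
\end{lemma}

\begin{proof}
If $x$ is assigned to $u$ then $I_w(w;N^+(x))\geq c(w,u)$. So Lemma \ref{Lem:Identity} gives $\Phi_w\leq0$ when $w$ is safe.

Suppose that $w$ is pinched by $(m,b,b')$, and let $\mu=\min(y_m,y_w)$. Keeping also the negative term of $m$ and the term $y_w\tau_w$, we obtain
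\begin{align*}
\Phi_w&\leq\mu\bigl(c(w,b)+c(w,b')-I_w(w;\{b,b'\})-I_w(b;b')\bigr)\\
&=-\mu\,I(b;b'\mid L(w)\cup\{w\})\ \leq\ 0.
\end{align*}
If $b$ is closing by virtue of this triple, then $L(b)=L(w)\cup\{w\}$ and
\[
\Phi_b\leq\mu\,c(b,b')=\mu\,I(b;b'\mid L(w)\cup\{w\}),
\]
so $\Phi_w+\Phi_b\leq0$. Pair every vertex which is neither safe nor pinched with its pinched predecessor. These pairs are disjoint, and the result follows.
\end{proof}

\begin{lemma}\label{Lem:Delete}
A vertex which passes in $G$ still passes after any other vertex is deleted.
\end{lemma}

\begin{proof}
Restricting an assignment to the remaining vertices increases no load. So only the deletion of a vertex named in (ii) or (iii) needs attention.

In (ii), deleting $m$ lowers both exceptional loads by $y_m$. If one of $b,b'$ is deleted, we assign $m$ to the other. In either case $w$ becomes safe. In (iii), the vertices $m$ and $w$ are adjacent to $b$, so they are unassigned and both count towards the load of $b'$. Deleting any of $m,w,b'$ therefore makes $b$ safe.
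\end{proof}

\section{Sweeping a surface}\label{Sec:Sweep}

We first construct good orderings in the absence of non-facial triangles.

\begin{lemma}\label{Lem:Sweep}
Let $H$ be a triangulation of a surface of Euler genus $g$ in which every triangle is a face. Let $y$ be a weighting of $H$ and let $T$ be a face. There are a set $Z\subseteq V(H)$ with $|Z|\leq4g$ and $y(Z)\leq2g$, and an ordering of $V(H)$ beginning with the vertices of $T$ in any prescribed order, such that the induced ordering of $H-Z$ is good.
\end{lemma}

\begin{proof}
The vertices of $T$ are safe. Indeed, at each of them, a later vertex forms a clique with its neighbours listed so far. This settles the case $H=K_4$. Otherwise $H$ has no vertex of degree $3$, since the link of such a vertex would be a face, forcing $H=K_4$.

We list the remaining vertices by a process during which $Z$, initially empty, may grow. By Lemma \ref{Lem:Delete}, it suffices that each vertex outside $Z$ passes in $H-Z$ for the set $Z$ at the time when that vertex is listed.

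\medskip\noindent\emph{Positions.}
A position consists of a triangulation $K$ of the surface and a partition of its vertices into sets $X$ and $S$. Each vertex of $K$ is either \emph{live} or a \emph{ghost}. The live vertices induce $H-Z$ and keep their weights, while ghosts have weight $0$. Thus every clique of $K$ has weight at most $1$. A live vertex belongs to $X$ exactly when it has been listed.

Let $K[S]$ be the complex formed by the vertices, edges and faces of $K$ all of whose vertices lie in $S$. We maintain four properties, of which the first is the following.
\begin{enumerate}
\item[(P1)] $K[S]$ is a connected surface with non-empty boundary.
\end{enumerate}
Its boundary cycles are called \emph{rings}. Each ring edge lies in one face outside $K[S]$, whose third vertex belongs to $X$ and is called the \emph{owner} of the edge. The neighbours in $X$ of a ring vertex form a path in its link, running between the owners of its two ring edges. Other vertices of $S$ have no neighbours in $X$. The remaining properties are these.
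\begin{enumerate}
\item[(P2)] Every $x\in X$ has a neighbour in $X$. If $x$ is live, its neighbours in $S$ are consecutive in its link.
\item[(P3)] Every triangle of $K$ with at least two vertices in $S$ is a face.
\item[(P4)] Each ring has one \emph{reserved} edge, whose owner has the least weight in $X$. If there is more than one ring, then $X$ contains a ghost.
\end{enumerate}
By (P2), the neighbours in $S$ of a live $x\in X$ form a possibly empty subpath of a single ring. We call it the \emph{arc} of $x$. Its edges are exactly those owned by $x$.

We start with $K=H$ and $X=T$. For each vertex of $T$, its neighbours outside $T$ form a path with at least one edge. As all triangles are faces, two of these paths meet only in the third vertex of the other face on the corresponding edge of $T$. These three meeting points are distinct, because no vertex has degree $3$. So the paths form a cycle, which bounds the disc made up of the faces meeting $T$, and $K[S]$ is the rest of the surface. Reserve an edge owned by a lightest vertex of $T$. Now (P1)--(P4) hold, and $\chi(K[S])=1-g$.

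A \emph{chord} is an edge of $K[S]$ which lies on no ring but has both ends on rings. We make the first of the following three moves that applies.

\medskip\noindent\emph{Move 1: some chord $uv$ does not separate $K[S]$.}
Choose neighbours $x$ of $u$ and $\tilde x$ of $v$ in $X$. Both faces on $uv$ lie in $K[S]$, so (P3) shows that $xv$ and $\tilde xu$ are not edges. In particular $x\neq\tilde x$.

Cut the surface along the path $xuv\tilde x$. This opens a hexagonal hole $xu'v'\tilde xv''u''$, which we fill with a new vertex $z$ joined to all six corners. Put $z$ in $X$, and replace $u$ and $v$ in $S$ by their four copies. Declare $z$ and the six corners to be ghosts. Those of $x,u,v,\tilde x$ which were live join $Z$, and if $u$ or $v$ was live we list it now. Since $xu$ and $v\tilde x$ were edges, $y(Z)$ grows by at most $2$, and $|Z|$ grows by at most $4$.

The new $K[S]$ is the old one cut along $uv$. So (P1) holds and $\chi(K[S])$ increases by one. The links of live vertices are only relabelled, which gives (P2).

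For (P3), the only triangles through $z$ with two vertices in $S$ are the faces $zu'v'$ and $zu''v''$. Any other triangle with two vertices in $S$ projects to a face of the old triangulation. That face contains at most one edge of the cut path, and its other edges lift uniquely. Hence the triangle is the lift of the face.

Each ring affected by the cut now contains $u'v'$ or $u''v''$. On each such ring we reserve one of these edges, whose owner is $z$. If some ring is unaffected, then there were already several rings, and its reserved edge already has an owner of weight $0$. This gives (P4).

\medskip\noindent\emph{Move 2: every chord separates $K[S]$, and $|S|\geq4$.}
Let $C$ be a ring and let $e$ be its reserved edge. If $C$ were a triangle then it would be a face by (P3), and this face would be all of $K[S]$. So $C$ has length at least $4$. Since chords separate, every chord meeting $C$ has both ends on $C$, and no two such chords have ends which alternate around $C$.

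We claim that $C$ has a vertex $w$ which meets no chord, is not an end of $e$, and has at least two neighbours in $X$. Consider the subpaths of $C-e$ whose ends are joined either by a chord or by $e$, and let $P$ be a shortest one. Its internal vertices are not ends of $e$. They meet no chord, since such a chord would have both ends on $P$ and would give a shorter path. If each of them had only one neighbour in $X$, then a single vertex $x$ would own every edge of $P$. By (P3), $x$ and the ends of $P$ would form a face. The edge joining these ends would then be $e$ rather than a chord, and $C$ would be the whole link of $x$. This contradicts (P2), and the claim follows.

Move $w$ to $X$, listing it if it is live. The neighbours of $w$ in $S$ form a path whose internal vertices lie on no ring. This path replaces $w$ in $C$, and the homeomorphism type of $K[S]$ is unchanged. So (P1) holds, and (P3) is inherited.

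For (P2), the vertex $w$ itself has the required properties. Also $w$ was not internal to the arc of any live $x$, as otherwise $x$ would have been its only neighbour in $X$. So every arc remains a path or becomes empty.

All reserved edges survive. If $w$ is strictly lighter than every other vertex of $X$, then $X$ has no ghost and there is just one ring. In that case we reserve an edge owned by $w$ instead of $e$. This gives (P4).

\medskip\noindent\emph{Move 3: $|S|=3$.}
Now $K[S]$ is a single face, bounded by the only ring $C$. Write $C=wb_0b_1$, where $e=b_0b_1$ is the reserved edge. List the live vertices among $w,b_0,b_1$ in this order, and stop.

\medskip
A connected surface with non-empty boundary has $\chi\leq1$, so Move 1 is made at most $g$ times. Move 2 reduces $|S|$. Hence the process stops, with $|Z|\leq4g$ and $y(Z)\leq2g$. It remains to check that the live vertices listed in Moves 2 and 3 pass.

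\medskip\noindent\emph{The vertex $w$ of Move 2 or 3.}
Suppose that $w$ is live, and consider the position just before the move. Write $C=wb_0\cdots b_t$, let $m$ be the owner of $e$, and put $\mu=\min(y_m,y_w)$. Direct the edges of $C-e$ away from $w$, and direct every other ring cyclically. Each ring vertex $u\neq w$ then has exactly one incoming edge, whose owner we call $o(u)$.

Let $x\in X\setminus\{m\}$ be live, with a non-empty arc. This arc does not contain the edge $e$. If $x$ is not adjacent to $w$, its arc is a directed path, and we assign $x$ to the first vertex of that path. (If this vertex is a ghost, we leave $x$ unassigned.) If $x$ is adjacent to $w$, every vertex of its arc other than $w$ is entered by an edge of the arc. In both cases, for every live ring vertex $u\neq w$ adjacent to $x$, either $x$ is assigned to $u$ or $x=o(u)$.

A vertex of $S$ on no ring has no neighbour in $X$, so its load is at most $1$. The load of a live ring vertex $u\neq w$ can receive contributions only from
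\[
u,\qquad o(u),\qquad m\ \text{ if }m\in N(u),\qquad w\ \text{ if }u\in\{b_0,b_t\}.
\]
The contributions other than that of $w$ total at most $1$. This is clear unless $m\in N(u)$ and $m\neq o(u)$. In that case $u$ has at least two neighbours in $X$, so some $x'\in X$ forms a face with $u$ and $o(u)$. By (P4),
\[
y_u+y_{o(u)}+y_m\leq y_u+y_{o(u)}+y_{x'}\leq1.
\]
If $u\in\{b_0,b_t\}$, then $u$, $o(u)$ and $w$ form a face, so their weights also total at most $1$.

It follows that every load is at most $1+\mu$. Moreover a load can exceed $1$ only if $m$ is live, and only at a vertex $b\in\{b_0,b_t\}$ with $m\in N(b)$ and $m\neq o(b)$. If there is such a vertex then $m$ is not adjacent to $w$, since otherwise (P3) would make $mwb$ a face and give $m=o(b)$. If exactly one load exceeds $1$, we assign $m$ to that vertex, and $w$ is safe. If two loads exceed $1$, then $w$ is pinched by $(m,b_0,b_t)$.

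\medskip\noindent\emph{The last two vertices.}
In Move 3 the vertex $b_1$, if live, is safe because nothing follows it. Suppose that $b_0$ is live. If $b_1$ is a ghost then $b_0$ is safe for the same reason. Otherwise assign to $b_1$ all its live neighbours in $X$ which are not adjacent to $b_0$. By (P3), the only common neighbours of $b_0$ and $b_1$ are $w$ and $m$. So the load of $b_1$ is at most
\[
y_{b_1}+y_{b_0}+y_w+y_m\leq1+\mu.
\]
If $w$ or $m$ is a ghost then $\mu=0$ and $b_0$ is safe. Suppose that both are live. They are not adjacent, since otherwise (P3) would make $C$ the whole link of $m$, contrary to (P2). The assignment at $w$ constructed above, with $m$ unassigned, shows that $w$ is pinched by $(m,b_0,b_1)$. Hence $b_0$ is closing.
\end{proof}

We now remove the assumptions on the graph.

\begin{proposition}\label{Prop:Order}
Let $G$ be a graph embedded in a surface of Euler genus $g$, and let $y$ be a weighting of $G$. There is a set $Z$ with $|Z|\leq4g$ and $y(Z)\leq2g$ such that $G-Z$ has a good ordering. If $g=0$, the first vertex of the ordering may be prescribed.
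\end{proposition}

\begin{proof}
We use induction on $g$. The graph $G$ is an induced subgraph of a triangulation of the same surface: add new vertices and subdivided edges until every face is a disc bounded by a walk of length at least three, and then triangulate each face using a cycle of new vertices along its boundary and one more in its centre. Giving the new vertices weight $0$ extends $y$ to a weighting. By Lemma \ref{Lem:Delete}, we may therefore assume that $G$ is a triangulation.

Suppose that some triangle $F$ does not separate the surface. Cutting along $F$ and capping the resulting boundary embeds $G-F$ in a surface of smaller Euler genus. As $y(F)\leq1$, we can apply induction to $G-F$ and add the vertices of $F$ to $Z$. This case does not arise when $g=0$.

So assume that every triangle separates. We show, by induction on the number of vertices, that the conclusion of Lemma \ref{Lem:Sweep} holds for every such triangulation $G$ and every face $T$. Choosing $T$ to contain the prescribed vertex then completes the proof.

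If every triangle is a face, this is Lemma \ref{Lem:Sweep} itself. Otherwise split the surface along a non-facial triangle $F$, and cap both sides with a face. We obtain smaller triangulations $G_1$ and $G_2$ meeting in $F$, where $G_1$ contains the face $T$. The original surface is the connected sum of their surfaces. Hence their Euler genera sum to $g$, and all their triangles are separating.

Apply induction to $(G_1,T)$ and $(G_2,F)$, obtaining two orderings and sets $Z_1,Z_2$. Let $Z=Z_1\cup Z_2$. By Lemma \ref{Lem:Delete}, the orderings are good on $G_1-Z$ and $G_2-Z$. List $G_1$ first and $G_2-F$ afterwards, and use the same assignments as before.

At a vertex of $G_1$, the loads in $G_1$ are unchanged. Each vertex of $G_2-F$ has load at most $1$, because its neighbours listed so far lie in the clique $F$. At a vertex of $G_2-F$, all loads are as they were in $G_2$. Finally, a pinched vertex of $G_2$ has an earlier non-neighbour, so it is not in $F$. Thus every closing vertex keeps its immediate predecessor, and the ordering of $G-Z$ is good.
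\end{proof}

\section{Main results}\label{Sec:Main}

Given an ordering $<$ of a graph $G$, let $G^<$ be the digraph in which every player sees its neighbours in $G$ and all earlier players.

\begin{theorem}\label{Thm:Upper}
Let $G$ be a graph on $n$ vertices which embeds in a surface of Euler genus $g$. There is an ordering $<$ of its vertices such that
\[
n-\kappa_f(G)\leq\gn(G)\leq\Sh(G)\leq\Sh(G^<)\leq n-\kappa_f(G)+2g.
\]
If $g=0$, the first vertex of the ordering may be prescribed.
\end{theorem}

\begin{proof}
Only the last inequality needs proof. Choose a weighting with $y(V)=\kappa_f(G)$, and apply Proposition \ref{Prop:Order}. List $Z$ first, followed by the good ordering of $W=V\setminus Z$.

Let $h$ be a polymatroid attaining $\Sh(G^<)$. Then $h'(A)=h(A\mid Z)$ is a polymatroid on $W$ with $h'(v)\leq1$. With $L(v)$ and $N(v)$ taken in $G-Z$, it satisfies $h'(v\mid L(v)\cup N(v))=0$. Lemma \ref{Lem:Good} applied to $h'$ therefore gives
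\[
\sum_{v\in W}y_vh'(v)\leq\sum_{v\in W}h'(v)-h'(W).
\]
Consequently
\[
h(V)=h(Z)+h'(W)\leq|Z|+\sum_{v\in W}(1-y_v)=n-\kappa_f(G)+y(Z),
\]
and $y(Z)\leq2g$.
\end{proof}

The examples of Section \ref{Sec:Lower} show that the dependence on $g$ has the right order, for each of the two gaps separately.

\begin{theorem}\label{Thm:Sharp}
Let $\Sigma$ be a surface of Euler genus $g$. With suprema taken over all graphs $G$ which embed in $\Sigma$, we have
\[
\frac{g}{24}\leq\sup_G\ex(G)\leq2g
\qquad\text{and}\qquad
\frac{15g}{3077}\leq\sup_G\bigl(\Sh(G)-\gn(G)\bigr)\leq2g.
\]
If $\Sigma$ is non-orientable, the first supremum is at least $\max\{g/12,\ 2\lfloor g/6\rfloor\}$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{Thm:Upper}. A disjoint union of embedded graphs embeds in the connected sum of their surfaces. Under disjoint unions $\kappa_f$ is additive, and so is $\gn$, since the set of winning tuples is a product. The Shannon bound is at least additive, since we may add feasible polymatroids for the parts.

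By Lemma \ref{Lem:R}, an orientable $\Sigma$ contains $g/2$ disjoint copies of $R$, and hence of $R^-$. A non-orientable $\Sigma$ contains $g$ such copies. By Lemma \ref{Lem:Clebsch} it also contains $\lfloor g/6\rfloor$ disjoint copies of the Clebsch graph. The lower bounds now follow from the values in Section \ref{Sec:Lower}.
\end{proof}

We record two consequences for coding. The optimal index coding rate of $G$ equals $n-\gn(G)$ \cite[equation (8)]{MMV}, and a triangle-free graph has $\kappa_f(G)\geq n/2$. Theorem \ref{Thm:Upper} therefore gives the following.

\begin{corollary}
If $G$ embeds in a surface of Euler genus $g$, then its optimal index coding rate lies between $\kappa_f(G)-2g$ and $\kappa_f(G)$. If moreover $G$ is triangle-free and $\gn(G)\geq(\frac12+\varepsilon)n$, then $g\geq\varepsilon n/2$.
\end{corollary}

Graphs on a fixed surface have bounded degeneracy and hence $O(n)$ cliques. So for fixed $g$, a linear program of polynomial size determines both the guessing number and the index coding rate to within $2g$.

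Following \cite{BCDRV}, call a vertex a \emph{Superman vertex} if every other player sees it, and a \emph{Luthor vertex} if it sees every other player. The Superman conjecture considered there says that adding one directed edge to an undirected graph does not increase $\gn$. It is refuted in the same paper. It does hold in the plane.

\begin{corollary}\label{Cor:Superman}
Let $G$ be a planar graph on $n$ vertices. Then $\gn(G)=\Sh(G)=n-\kappa_f(G)$, and this value is unchanged when any one vertex is made a Superman vertex. In particular it is unchanged when a single directed edge is added.
\end{corollary}

\begin{proof}
Apply Theorem \ref{Thm:Upper} with $g=0$, placing first the Superman vertex or the tail of the new edge. The enlarged digraph lies between $G$ and $G^<$.
\end{proof}

\section{Open Problems}\label{Sec:Open}

For non-orientable surfaces of large Euler genus $g$, Theorem \ref{Thm:Sharp} places the largest excess between about $g/3$ and $2g$.

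\begin{problem}
What is the supremum of $\ex(G)/g$ over all $g\geq1$ and all graphs $G$ which embed in a surface of Euler genus $g$? Is $1/12$ the largest excess in the projective plane?
\end{problem}

All our examples have short non-contractible cycles. The sweep loses weight only when it changes the topology of the unswept region, and it is conceivable that this loss can be avoided when there is enough room.

\begin{problem}
Does every surface have a constant $k$ such that $\ex(G)=0$ whenever $G$ is embedded in it with no non-contractible cycle shorter than $k$?
\end{problem}

Our ordering can begin at a prescribed vertex, but its last vertex depends on the weighting. For this reason the proof of Corollary \ref{Cor:Superman} does not apply to Luthor vertices.

\begin{problem}
Can making one vertex of a planar graph a Luthor vertex increase the asymptotic guessing number?
\end{problem}

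\end{document}
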